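# The distributed Dykstra's algorithm on level sets with no common point: a sharp $1/\log n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the distributed Dykstra's algorithm with subgradient halfspaces does when its level sets do not intersect. It still approaches the least squares solutions in mean square, but its gap decays at the sharp rate $1/\log n$, and its iterates can be unbounded even for two discs. A local damping step gives a polynomial rate and convergence to the nearest least squares solution.

## 1. Introduction

Each node $i$ of a connected graph $(V,E)$ holds a point $\bar x_i$ of a Euclidean space $X$ and a convex function $g_i:X\to\mathbb R$. Together, the nodes want to solve
$$
\min_{u\in X}\ \sum_{i\in V}\tfrac12\|u-\bar x_i\|^2\quad\text{s.t.}\quad u\in C_i:=\{g_i\le0\}\ \text{ for all }i\in V.\tag{1.1}
$$
When projections onto the $C_i$ are available, one can use Dykstra's algorithm [Dyk83, BD85] or its distributed form [Pan18a]. Projections onto halfspaces containing $C_i$ were brought into Dykstra's algorithm in [BCRZ03]. In Pang's version [Pan18b], a node stores one halfspace and repeatedly merges it with a subgradient cut. Pang proves an $O(1/n^{1/3})$ rate for the dual value when a dual optimizer exists and the dual iterates are bounded.

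Both halfspace analyses assume that (1.1) is feasible, which no single node can check. We ask what the algorithm computes when $\bigcap_iC_i=\emptyset$, and how fast.

For exact projections and full averaging, the answer is classical: the iterates converge to the least squares solution nearest to the starting point [IDP91, BB94]. That iteration is gradient descent on an unbounded dual, and the gradients converge with squared error $O(1/n)$; see [HS24, Sak26]. Other projection methods for inconsistent problems are surveyed in [CZ18], and subgradient projections without Dykstra's corrections are treated in [BCGH08].

With cuts, it is not even clear that the limit depends only on the sets. For $g_1(u)=(u+2)^2-1$ and $g_2(u)=|u-2|-1$ on $\mathbb R$, the least squares point is $0$. The two subgradient projections of $0$ are $-3/4$ and $1$, so their average moves away from it.

### 1.1. Contributions of this paper

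We work with compact level sets and a fixed symmetric pattern of communication.

1. The iterates approach the least squares solutions in mean square, and the dual iterates divided by $n$ converge. These limits do not depend on the functions describing the sets. A normalized dual gap is $O(1/\log n)$ (Theorem 3.4).
2. This rate is sharp. For two triangles, the distance from the iterates to the solution is asymptotic to $2/\log n$ (Proposition 4.1). Logarithmic convergence is a general feature of corners (Theorem 4.3).
3. Smooth functions give a polynomial rate (Theorem 5.1). However, for two discs the exponent can be arbitrarily small, and the iterates can exceed $n^{1/2-\epsilon}$ in norm infinitely often (Theorem 6.2). The exponent $1/2$ cannot be increased.
4. Damping, which needs no further halfspaces, subgradients or communication, can reduce the gap to $O(n^{-1/2})$. Stronger damping makes the whole sequence converge to the nearest least squares solution, whether or not (1.1) is feasible (Theorem 3.4).

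Here is the intuition for the logarithm. At a corner, a cut of depth $\delta$ advances the stored halfspace by about $\delta^2/R$, where $R$ is the norm of the dual variable. Infeasibility makes $R$ grow like $n$, so progress is measured by the harmonic series.

We do not treat nonsymmetric or time-varying communication.

### 1.2. Notation

Let $\mathbf X=X^V$ and $C=\prod_iC_i$, and let $D$ be the diagonal of $\mathbf X$. The components of $x\in\mathbf X$ are $x_i$. We write $P_Y$ and $d(\cdot,Y)$ for the projection onto a set $Y$ and the distance to it. The space $X$ itself counts as a halfspace.

## 2. Preliminaries from [Pan18b]

This section puts Pang's algorithm in the form we need. The following assumption holds throughout.

**Assumption 2.1.** Each $C_i$ is compact and $\min g_i<0$. There is a $\kappa\ge1$ such that
$$
d(u,C_i)\le\kappa\,g_i(u)/\|s\|\quad\text{for all }i\in V,\ u\notin C_i,\ s\in\partial g_i(u).\tag{2.1}
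$$

Condition (2.1) is the linear metric inequality of [Pan15], imposed on each set separately. Convexity along the segment from $u$ to a minimizer of $g_i$ gives $d(u,C_i)\le\operatorname{diam}(C_i)\,g_i(u)/|\min g_i|$. So (2.1) is automatic on bounded sets. It holds globally if $g_i$ is Lipschitz, or if $g_i$ is a finite maximum of strongly convex quadratics, as in the experiments of [Pan18b].

The communication in one round is a linear map $W$ on $\mathbf X$. We assume that $W$ is symmetric, that $0\preceq W\preceq I$, and that $W$ has fixed space $D$. One example is $W=P_D$. Another is pairwise averaging along all edges in some order and then in the reverse order.

**Algorithm 2.2.** Fix $\beta\in(0,1]$ and let $\theta_n=(n+1)^\beta/(n^\beta+1)$. Choose $c^1\in\bar x+D^\perp$ and halfspaces $H_i^0\supset C_i$. For $n=1,2,\dots$, carry out steps 1–4 at every node, and then step 5.

1. Let $y_i^n=P_{H_i^{n-1}}(c_i^n)$.
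2. If $y_i^n\in C_i$, let $\tilde C_i^n=X$. Otherwise choose $s\in\partial g_i(y_i^n)$ and form the *cut* $\tilde C_i^n=\{u:g_i(y_i^n)+\langle s,u-y_i^n\rangle\le0\}$.
3. Let $x_i^n=P_{H_i^{n-1}\cap\tilde C_i^n}(c_i^n)$ and $z_i^n=c_i^n-x_i^n$.
4. Let $H_i^n=\{u:\langle z_i^n,u-x_i^n\rangle\le0\}$.
5. Let $c^{n+1}=\bar x+\theta_n(Wx^n+z^n-\bar x)$.

We have $x_i^n=P_{H_i^n}(c_i^n)$ and, by induction, $C_i\subset H_i^n$. The *cold start* is $c^1=\bar x$ and $H_i^0=X$.

**Remark 2.3.** For $\beta=1$ we have $\theta_n=1$, and we recover [Pan18b, Algorithms 3.4 and 3.5] with one cut per node in each round. Our $c^n$ is the vector $\bar{\mathbf x}-\mathbf v_H$ of that paper. Step 1 enforces its Assumption 3.8(1), steps 2–4 are its subalgorithm, and step 5 collects the edge updates. The case $\beta<1$ is our damped variant. The idea of pulling toward an anchor to select a least squares solution appears, with exact projections, in [Com94].

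Let $A=(I-W)^{1/2}$, so that $\|A\|\le1$ and $A$ has range $D^\perp$. Define
$$
\rho=\min_{x\in C}\|Ax\|,\qquad S=\operatorname*{argmin}_{x\in C}\|Ax\|,\qquad x^*=P_S(\bar x),\qquad r=Ax^*,\qquad v=-Ar.
$$
Then $S=\{x\in C:Ax=r\}$ and $v_i\in N_{C_i}(x_i^*)$. We call $S$ the set of least squares solutions. If $W=P_D$, it consists of the points $(P_{C_i}u)_{i\in V}$ with $u$ minimizing $\sum_id(u,C_i)^2$. If (1.1) is feasible, then $\rho=0$ and every $x_i^*$ equals its solution.

## 3. Proof of convergence

We first define the gap. Put $\varepsilon_n=n^{-\beta}$, $K=\frac12\|x^*-\bar x\|^2$ and $M=\max_{x\in C}\|x-\bar x\|$. Let $a^1\in D^\perp$ satisfy $c^1=\bar x-Aa^1$. Since $Wx^n+z^n=c^n-A^2x^n$, step 5 gives
$$
c^n=\bar x-\frac{Aa^n}{\varepsilon_n},\qquad\text{where}\quad a^{n+1}=\frac{a^n+\varepsilon_nAx^n}{1+\varepsilon_n}.\tag{3.1}
$$
Define
$$
f_n(x)=\tfrac12\|Ax\|^2+\tfrac{\varepsilon_n}2\|x-\bar x\|^2,\qquad \Phi_n(x)=f_n(x)-\tfrac12\|Ax-a^n\|^2,
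$$
$$
h_n=f_n(x^*)-\Phi_n(x^n)=\tfrac12\rho^2+K\varepsilon_n-\Phi_n(x^n).
$$
Up to the term $K\varepsilon_n$, the gap $h_n$ is the error of the estimate $\Phi_n(x^n)$ of $\rho^2/2$. For $\beta=1$, this estimate equals $F_n/n-\frac12\|a^n\|^2$, where $F_n$ is the dual objective value of [Pan18b].

By (3.1), $\Phi_n(x)$ differs from $\frac{\varepsilon_n}2\|x-c^n\|^2$ by a constant. We measure the progress of a round by
$$
\gamma_i^n=\|c_i^n-x_i^n\|^2-\|c_i^n-y_i^n\|^2,\qquad\gamma_n=\sum_i\gamma_i^n,\qquad\pi_n=\|Ay^n-a^n\|^2,\qquad\Gamma_n=\gamma_n+\pi_n.
$$

**Lemma 3.1.** We have
$$
\gamma_i^n=\|y_i^n-x_i^n\|^2+2\langle c_i^n-y_i^n,\,y_i^n-x_i^n\rangle,\tag{3.2}
$$
and the inner product is nonnegative. Moreover, $d(y^n,C)\le\kappa\|y^n-x^n\|\le\kappa\sqrt{\gamma_n}$.

*Proof.* Expanding the square gives (3.2). The sign follows from step 1 and $x_i^n\in H_i^{n-1}$. Since $x_i^n\in\tilde C_i^n$, (2.1) gives $d(y_i^n,C_i)\le\kappa\|y_i^n-x_i^n\|$. ∎

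**Lemma 3.2.** We have
$$
h_n=\tfrac12\|a^n-r\|^2+\tfrac{\varepsilon_n}2\|x^n-x^*\|^2+\varepsilon_n\sum_i\langle z_i^n,x_i^n-x_i^*\rangle,\tag{3.3}
$$
and every term is nonnegative.

*Proof.* The first term is $f_n(x^*)-\Phi_n(x^*)$. The others come from expanding
$$\Phi_n(x^*)-\Phi_n(x^n)=\tfrac{\varepsilon_n}2\big(\|x^*-c^n\|^2-\|x^n-c^n\|^2\big).$$
The inner products are nonnegative because $x_i^*\in H_i^n$. ∎

**Lemma 3.3.** There are a constant $B$ and numbers $\omega_n$, with $0\le\omega_n\le K\varepsilon_n$ and $\omega_n=o(\varepsilon_n)$, such that for all $n\ge n_0:=\lceil8\kappa^2\rceil$,
$$
h_n+\frac{\varepsilon_n}4\Gamma_n\le h_{n-1}+\frac{2M^2\varepsilon_n}n,\tag{3.4}
$$
$$
h_n\le\omega_n+B\sqrt{\Gamma_n}.\tag{3.5}
$$

*Proof.* The point $x^{n-1}$ minimizes $\Phi_{n-1}$ over $\prod_iH_i^{n-1}$, and this set contains $y^n$. Strong convexity and $\|A\|\le1$ give
$$
\Phi_{n-1}(y^n)\ge\Phi_{n-1}(x^{n-1})+\tfrac{\varepsilon_{n-1}}2\|Ay^n-Ax^{n-1}\|^2.
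$$
By (3.1) and convexity of the squared norm,
$$
(1+\varepsilon_{n-1})\pi_n\le\|Ay^n-a^{n-1}\|^2+\varepsilon_{n-1}\|Ay^n-Ax^{n-1}\|^2.
$$
From the definitions,
$$
\Phi_n(x^n)=\Phi_{n-1}(y^n)+\tfrac12\|Ay^n-a^{n-1}\|^2-\tfrac12\pi_n+\tfrac{\varepsilon_n}2\gamma_n-\tfrac{\varepsilon_{n-1}-\varepsilon_n}2\|y^n-\bar x\|^2.
$$
Combining these three relations with $\varepsilon_n\le\varepsilon_{n-1}$ yields
$$
h_n+\tfrac{\varepsilon_n}2\Gamma_n\le h_{n-1}+\tfrac{\varepsilon_{n-1}-\varepsilon_n}2\|y^n-\bar x\|^2.
$$
Now $\varepsilon_{n-1}-\varepsilon_n\le2\varepsilon_n/n$, and Lemma 3.1 gives $\|y^n-\bar x\|^2\le2M^2+2\kappa^2\gamma_n$. For $n\ge n_0$, the resulting term in $\gamma_n$ is at most $\varepsilon_n\Gamma_n/4$. This proves (3.4). Since $\sum\varepsilon_n/n<\infty$, the sequence $\{h_n\}$ is bounded.

Next, let $\hat x^n$ minimize $f_n$ over $C$, and put $\omega_n=f_n(x^*)-f_n(\hat x^n)$. Since $\|A\hat x^n\|\ge\rho$,
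$$0\le\omega_n\le\varepsilon_n\big(K-\tfrac12\|\hat x^n-\bar x\|^2\big).$$
All cluster points of $\{\hat x^n\}$ lie in $S$, so $\omega_n=o(\varepsilon_n)$ by the definition of $x^*$.

Let $M'$ bound $\|\nabla f_n\|$ on $C$ for all $n$. The gradient inequality at $P_C(y^n)$ gives $f_n(y^n)\ge f_n(\hat x^n)-M'd(y^n,C)$. As $\Phi_n(x^n)\ge\Phi_n(y^n)$, we get
$$
h_n\le f_n(x^*)-f_n(y^n)+\tfrac12\pi_n\le\omega_n+M'\kappa\sqrt{\gamma_n}+\tfrac12\pi_n.\tag{3.6}
$$
This proves (3.5) when $\Gamma_n\le1$. When $\Gamma_n>1$, it suffices to take $B\ge\sup_nh_n$. ∎

**Theorem 3.4.** Consider Algorithm 2.2 under Assumption 2.1.

1. If $\beta=1$, then $h_n=O(1/\log n)$. Furthermore,
$$
\|z^n/n-v\|^2=O(1/\log n),\qquad\|x^n\|^2=O(n/\log n),
$$
$$
\frac1n\sum_{k=1}^n\big[d(x^k,C)^2+\|Ax^k-r\|^2\big]=O(1/\log n),\qquad\frac1n\sum_{k=1}^nd(x^k,S)^2\to0.\tag{3.7}
$$
2. If $\beta<1$, then $h_n=O(n^{-\min\{\beta,1-\beta\}})$.
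3. If $\beta<1/2$, then $x^n\to x^*$.

*Proof.* **Rates for $h_n$.** Let $U_n=U/\log n$ if $\beta=1$, and $U_n=Un^{-\min\{\beta,1-\beta\}}$ otherwise. In both cases,
$$U_{n-1}-U_n=O(\varepsilon_nU_n^2/U)\qquad\text{and}\qquad 1/n=O(U_n^2/U^2),$$
with constants independent of $U$. We can therefore choose $U$ so large that $h_{n_0}\le U_{n_0}$ and, for $n>n_0$,
$$
U_n\ge2\omega_n,\qquad U_n+\frac{\varepsilon_nU_n^2}{16B^2}\ge U_{n-1}+\frac{2M^2\varepsilon_n}n.
$$
Suppose $h_{n-1}\le U_{n-1}$ but $h_n>U_n$. Then (3.5) gives $\Gamma_n\ge U_n^2/(4B^2)$, which contradicts (3.4). Hence $h_n\le U_n$ for all $n\ge n_0$.

**The rest of (1).** By (3.3), $\|x^n-x^*\|^2\le2nh_n$ and $\|a^n-r\|^2\le2h_n$. Also,
$$z^n/n-v=(\bar x-x^n)/n-A(a^n-r).$$
This gives the bounds on $x^n$ and $z^n$. Summing (3.4), we obtain
$$
\sum_{k>m}\frac{\Gamma_k}k\le4h_m+\frac{8M^2}m\qquad(m\ge n_0).\tag{3.8}
$$
Therefore
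$$
\frac1n\sum_{k\le n}\Gamma_k\le\frac1{\sqrt n}\sum_{k\le\sqrt n}\frac{\Gamma_k}k+\sum_{k>\sqrt n}\frac{\Gamma_k}k=O(1/\log n).
$$
Lemmas 3.1 and 3.2 give $d(x^k,C)\le(1+\kappa)\sqrt{\gamma_k}$ and $\|Ax^k-r\|\le\sqrt{\gamma_k}+\sqrt{\pi_k}+\sqrt{2h_k}$. The first claim in (3.7) follows.

The continuous function $Q(x)=d(x,C)^2+\|Ax-r\|^2$ vanishes only on $S$, and it is at least $\frac12d(x,S)^2$ for large $\|x\|$. So for every $\eta>0$ there is an $N$ with $d(\cdot,S)^2\le\eta+NQ$. This gives the second claim.

**Proof of (3).** Put $t_n=h_n/\varepsilon_n$. By (3.3), it suffices to show $t_n\to0$. Fix $\eta>0$. If $n$ is large and $t_n\ge\eta$, then $\omega_n\le h_n/2$, and (3.4) and (3.5) give
$$
t_{n-1}\ge\Big(1-\frac1n\Big)\Big(t_n+\frac{\varepsilon_n^2t_n^2}{16B^2}-\frac{2M^2}n\Big)\ge t_n+\frac{\varepsilon_n^2\eta^2}{32B^2}.
$$
Since $1/n=o(\varepsilon_n^2)$, this holds for all $n$ beyond some $n_1=n_1(\eta)$. By backward induction, $t_n\ge\eta$ implies
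$$t_{n_1}\ge\frac{\eta^2}{32B^2}\sum_{k=n_1+1}^n\varepsilon_k^2.$$
The series diverges, so $t_n<\eta$ for all large $n$. ∎

In the rest of the paper, $\beta=1$.

## 4. The case of a corner

We begin with an example in which the error can be computed to leading order. Pang [Pan15, Section 7] used a wedge to exhibit the rate $1/n$ of Haugazeau's algorithm on a feasible problem. On an infeasible problem, a wedge gives $1/\log n$.

**Proposition 4.1.** Let $X=\mathbb R^2$, $V=\{1,2\}$, $W=P_D$ and $\bar x_1=-\bar x_2=(0,-3)$. Let
$$
g_1(u)=\max\{1+u_1-u_2,\ 1-u_1-u_2,\ u_2-2,\ 1-2u_2\},\qquad g_2(u)=g_1(-u).
$$
Use the cold start and gradients of maximal pieces, with ties broken symmetrically at the two nodes. Then
$$
\|x^n-x^*\|\sim\frac2{\log n}\qquad\text{and}\qquad h_n\sim\frac2{\log n}.
$$

With exact projections, the same example has $x^n=x^*$ for all $n\ge1$.

*Proof.* The set $C_1$ is the triangle with vertices $(0,1)$ and $(\pm1,2)$. Thus $x_1^*=(0,1)$ and $v_1=(0,-1)$. All vectors at node 2 are the negatives of those at node 1, so $Wx^n=0$ and $c^{n+1}=z^n$.

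We show by induction that, for $n\ge1$, $\|z_1^n\|\ge3$ and
$$
H_1^n=\{u:p_nu_1+q_n(u_2-1)\ge-1\},\qquad|p_n|\le1,\quad q_n\ge2.
$$
The first cut is $\{u_2\ge\frac12\}$, which gives $(p_1,q_1)=(0,2)$ and $\|z_1^1\|=7/2$.

For the inductive step, write $(p,q)=(p_{n-1},q_{n-1})$, $N=\|(p,q)\|$, $w=(p,q)/N$ and $R=\|z_1^{n-1}\|$. Then $c_1^n=-Rw$ and $y_1^n=\frac{q-1}Nw$. The second coordinate of $y_1^n$ lies in $(0,1)$. So the cut is $\{u:\langle m,u\rangle\ge1\}$ with $m=(-\operatorname{sgn}p,1)$, where either sign may occur if $p=0$. The two boundary lines meet at
$$
x=y_1^n+\lambda\big(m-\langle m,w\rangle w\big),\qquad\lambda=\frac{|p|(q+|p|)+q-|p|}{(q+|p|)^2}.\tag{4.1}
$$
The bounds on $p$ and $q$ give $2/9\le\lambda N\le2$ and $\lambda\le1$. Also,
$$
x-c_1^n=\alpha w+\lambda m,\qquad\alpha=R+\tfrac{q-1}N-\lambda\langle m,w\rangle\in[R-1,R+1].
$$
Both multipliers are positive, so $x_1^n=x$. Combining the two constraints with these multipliers gives
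$$
(p_n,q_n)=(p,q)+b_nm,\qquad b_n=\lambda N/\alpha\in(0,1].
$$
Hence $|p_n|=\big||p|-b_n\big|\le1$ and $q_n\ge2$. Moreover $\|z_1^n\|\ge\|c_1^n-y_1^n\|\ge R$, which completes the induction.

Theorem 3.4 gives $R\sim n$, so $b_n=\Theta(1/n)$. Since $b_n\to0$ and $\sum b_n=\infty$, we get $p_n\to0$ and $q_n\to\infty$. It follows that $\lambda N\to1$, $b_n\sim1/n$ and $q_n\sim\log n$. Substituting in (4.1),
$$
(\log n)(x_1^n-x_1^*)=(\pm1,-1)+o(1).
$$
This proves the first claim.

In (3.3), the last term equals $2\|z_1^n\|/(n\|(p_n,q_n)\|)\sim2/\log n$. Since $a^n=\frac1n\sum_{k<n}Ax^k$, the other two terms are $O(1/\log^2n)$. ∎

The next assumption says that more than one active gradient is needed to generate the normal $v_i$.

**Assumption 4.2.** There is a node $i$ with $v_i\ne0$ such that $g_i=\max_jg_{i,j}$ for finitely many differentiable convex functions $g_{i,j}$. This node always uses the gradient of a maximal piece in step 2. No $j$ with $g_{i,j}(x_i^*)=0$ has $\nabla g_{i,j}(x_i^*)$ equal to a positive multiple of $v_i$.

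**Theorem 4.3.** Under Assumptions 2.1 and 4.2, at least one of the following holds.

1. The boundary of $H_i^n$ touches $C_i$ for all large $n$.
2. There is a $q>0$ such that $d(x_i^n,C_i)\ge(\log n)^{-q}$ for all large $n$, and $\limsup_nh_n\log n>0$.

If $g_i$ is strictly convex and $H_i^0=X$, then (2) holds.

The proof tracks how quickly old cuts can lose their weight. This idea goes back to Canon and Cullum's analysis of the Frank–Wolfe method [CC68].

*Proof.* For a halfspace $H=\{u:\langle\xi,u\rangle\le b\}\supset C_i$ with $\|\xi\|=1$, define its clearance
$$\delta(H)=\min_{u\in C_i}\big(b-\langle\xi,u\rangle\big).$$
Put $\hat v=v_i/\|v_i\|$. By Theorem 3.4, $\|z_i^n\|\sim n\|v_i\|$ and $\xi_n:=z_i^n/\|z_i^n\|\to\hat v$. For large $n$, the clearance $\delta_n=\delta(H_i^n)$ satisfies
$$
\delta_n\le d(x_i^n,C_i),\qquad\delta_n\le\langle\xi_n,x_i^n-x_i^*\rangle\overset{(3.3)}=O(h_n).\tag{4.2}
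$$

**Step 1.** *There is an $\eta\in(0,1)$ such that every cut with clearance below $\eta$ has a normal making an angle of at least $\eta$ with $\hat v$.*

Otherwise there are cuts, all from one piece $j$, whose unit normals tend to $\hat v$ and whose offsets tend to $\langle\hat v,x_i^*\rangle$. Each comes from an affine minorant $t(\langle\xi,\cdot\rangle-b)$ of $g_{i,j}$ with $t>0$. Evaluation at $x_i^*+\hat v$ bounds $t$ above. Evaluation at a point where $g_i<0$ bounds $t$ away from zero. In the limit along a subsequence,
$$t\langle\hat v,\cdot-x_i^*\rangle\le g_{i,j}\qquad\text{for some }t>0.$$
Since $g_{i,j}(x_i^*)\le0$, this forces $g_{i,j}(x_i^*)=0$ and $\nabla g_{i,j}(x_i^*)=t\hat v$, a contradiction.

**Step 2.** *There is a constant $B_1$ such that, for all large $n$,*
$$
\delta_n\ge\big(1-B_1\sqrt{\gamma_n}/n\big)\delta_{n-1}.\tag{4.3}
$$

Let $\tilde\xi$ and $\tilde\delta$ be the unit normal and the clearance of $\tilde C_i^n$. The optimality conditions for $x_i^n$ give $z_i^n=\alpha\xi_{n-1}+\tilde\alpha\tilde\xi$ with $\alpha,\tilde\alpha\ge0$. If there is no cut, we take $\tilde\alpha=0$. By complementary slackness,
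$$
\|z_i^n\|\delta_n=\min_{u\in C_i}\langle z_i^n,x_i^n-u\rangle\ge\alpha\delta_{n-1}+\tilde\alpha\tilde\delta.\tag{4.4}
$$
If $\tilde\alpha=0$ or $\tilde\delta\ge\delta_{n-1}$, then $\delta_n\ge\delta_{n-1}$, because $\|z_i^n\|\le\alpha+\tilde\alpha$.

Otherwise, for large $n$, (4.2) and Step 1 show that the angle $\varphi$ between $\tilde\xi$ and $\xi_{n-1}$ is at least $\eta/2$. The vector $c_i^n-y_i^n$ is a multiple of $\xi_{n-1}$. So $z_i^n$ and $y_i^n-x_i^n$ have the same component orthogonal to $\xi_{n-1}$, which gives $\tilde\alpha\sin\varphi\le\sqrt{\gamma_n}$. Since $\langle z_i^n,\xi_{n-1}\rangle>0$ for large $n$,
$$
\|z_i^n\|\le\alpha+\tilde\alpha\cos\varphi+\tilde\alpha\sin\varphi\le\alpha+\big(1+\cot\tfrac\eta2\big)\sqrt{\gamma_n}.
$$
Together with (4.4) and $\|z_i^n\|\sim n\|v_i\|$, this proves (4.3).

**Step 3.** Suppose (1) fails. By (3.8), $\sqrt{\gamma_n}/n\to0$. Choose $N\ge n_0$ with $\delta_N>0$, so large that (4.3) holds with a factor of at least $1/2$ for all $n>N$. For $N\le m<n\le m^2$, the Cauchy–Schwarz inequality and (3.8) give
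$$
\log\frac{\delta_m}{\delta_n}\le2B_1\sum_{k=m+1}^n\frac{\sqrt{\gamma_k}}k\le2B_1\sqrt{\Big(4h_m+\frac{8M^2}m\Big)\log m}=:Q_m.
$$
By Theorem 3.4, $Q:=\sup_{m\ge N}Q_m$ is finite. Applying the inequality with $m=N,N^2,N^4,\dots$ shows that $\delta_n$ is at least a positive multiple of $(\log n)^{-Q/\log2}$. With (4.2), this gives the first claim of (2).

If $h_m\log m\to0$, then $Q_m\le\frac12\log2$ eventually. The same argument then bounds $\delta_n$ below by a positive multiple of $(\log n)^{-1/2}$. This contradicts $\delta_n=O(h_n)$, so (2) holds.

Finally, if $g_i$ is strictly convex, then $C_i$ lies in the interior of every cut. If also $H_i^0=X$, induction with the optimality conditions, as in (4.4), puts $C_i$ in the interior of every $H_i^n$. So (1) fails. ∎

## 5. The case of smooth functions

Without corners, the new cut is nearly parallel to the stored halfspace. Its gain is then of the order of its depth, rather than the square of its depth.

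**Theorem 5.1.** Suppose Assumption 2.1 holds, and that $g_i$ has a locally Lipschitz gradient whenever $v_i\ne0$. Then $h_n=O(n^{-\mu})$ for some $\mu>0$.

*Proof.* We claim that, for some constant $B_2$,
$$
h_n\le B_2(\Gamma_n+1/n).\tag{5.1}
$$
Given this, (3.4) yields $\big(1+\frac1{4B_2n}\big)h_n\le h_{n-1}+O(n^{-2})$. Induction then proves the theorem for any $0<\mu<\min\{1,1/(4B_2)\}$.

Since $\{h_n\}$ is bounded, it suffices to prove (5.1) when $\Gamma_n\le1$. In that case $d(y^n,C)\le\kappa$.

Let $V'=\{i:v_i\ne0\}$. For $i\in V'$, we have $g_i(x_i^*)=0$ and $v_i=\nu_i\nabla g_i(x_i^*)$ with $\nu_i>0$. Define the nonnegative functions $\phi_i=g_i-\langle\nabla g_i(x_i^*),\cdot-x_i^*\rangle$. The first inequality in (3.6), together with $\frac12\|Ay^n\|^2\ge\frac12\rho^2-\langle v,y^n-x^*\rangle$, gives
$$
h_n+\sum_{i\in V'}\nu_i\phi_i(y_i^n)\le\frac Kn+\frac{\pi_n}2+\sum_{i\in V'}\nu_ig_i(y_i^n).\tag{5.2}
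$$

**Case 1:** $g_i(y_i^n)\le\pi_n+1/n$ for all $i\in V'$. Then (5.2) gives (5.1).

**Case 2:** $G:=\max_{i\in V'}g_i(y_i^n)>\pi_n+1/n$. Let $j$ attain the maximum, and put $s=\nabla g_j(y_j^n)$. By (5.2), both $h_n$ and $\phi_j(y_j^n)$ are $O(G)$.

The descent lemma, applied to the nonnegative function $\phi_j$, gives $\|\nabla\phi_j\|^2=O(\phi_j)$ on bounded sets. Hence $\|\nu_js-v_j\|=O(\sqrt G)$. Next, let $w=(c_j^n-y_j^n)/n$. By (3.1) and (3.3),
$$
\|w-v_j\|\le\|\bar x-y^n\|/n+\|a^n-r\|=O(\sqrt G).
$$
Since $x_j^n$ lies in the cut, Lemma 3.1 gives
$$
\nu_jG\le\langle w,y_j^n-x_j^n\rangle+\langle\nu_js-w,y_j^n-x_j^n\rangle\le\frac{\gamma_n}{2n}+O\big(\sqrt{G\gamma_n}\big).
$$
Thus $G=O(\gamma_n)$, and so $h_n=O(\gamma_n)$. ∎

## 6. Unbounded iterates for two discs

We now show that the averages in (3.7) cannot be replaced by individual iterates, even for smooth functions. For two discs, one round is a small perturbation of Newton's map for $\zeta^2+1=0$,
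$$
T(\zeta)=\tfrac12(\zeta-1/\zeta).
$$
The chaotic behavior of $T$ is classical; see [Str91].

Let $X=\mathbb R^2$, $V=\{1,2\}$ and $W=P_D$. For a unit vector $e$ and a number $\ell\ge4$, let
$$
g_1(u)=\|u\|^2-1,\qquad g_2(u)=\|u-2\ell e\|^2-1.\tag{6.1}
$$
Take $c^1=\bar x$ with $\bar x_1=R_1e$. Let the initial data of node 2 be the mirror images of those of node 1 in the line $\{u:\langle u,e\rangle=\ell\}$. This symmetry persists, and step 5 gives
$$
c_1^n=R_ne,\qquad R_{n+1}=R_n+\ell-\langle x_1^n,e\rangle.\tag{6.2}
$$

At the start of a round, node 1 has the center $c=Re$ and a halfspace $\{u:\langle\xi,u\rangle\le b\}$ with $\|\xi\|=1$. Suppose $b>1$, and let $\xi^\perp$ be the rotation of $\xi$ by $\pi/2$. Define
$$
\sigma=\sqrt{b^2-1},\qquad t=\langle c,\xi^\perp\rangle,\qquad\zeta=t/\sigma,\qquad Z=\max\{|\zeta|,1/|\zeta|\},
$$
$$
\lambda=\langle c,\xi\rangle-b,\qquad\psi=R-1-\lambda,\qquad\chi=\ell Z^2/R.
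$$
Note that $\psi\ge b-1$. A subscript $+$ refers to the next round.

**Lemma 6.1.** There is an absolute constant $\Lambda\ge1$ with the following property. If $t\ne0$, $\psi\le2/5$ and $\chi\le1/\Lambda$, then the new iterate of node 1 is $x=b\xi+\sigma T(\zeta)\xi^\perp$. Moreover, $b_+>1$ and
$$
R_+\ge R+\frac\ell2,\qquad\Big|\frac{\sigma_+}\sigma-1\Big|\le\frac{\Lambda\chi}\ell,\qquad|\zeta_+-T(\zeta)|\le\Lambda\chi Z,\qquad\psi_+\le\psi+\frac{\Lambda\chi}R.
$$

*Proof.* All implied constants below are absolute. We have $b\le7/5$, $\sigma\le1$, $Z^2\le R/4$ and $\lambda\ge R/2$.

Step 1 gives $y=b\xi+t\xi^\perp$, with $g_1(y)=t^2+\sigma^2$. Put $\tau=(t^2+\sigma^2)/(2t)$ and $t'=t-\tau=\sigma T(\zeta)$. The boundaries of the cut and of the stored halfspace meet at $x=b\xi+t'\xi^\perp$, and
$$
c-x=\lambda\xi+\tau\xi^\perp=(\lambda-b\tau/t)\,\xi+(\tau/t)\,y.
$$
Since $0<\tau/t\le Z^2$, both multipliers are positive. So $x$ is the new iterate.

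Let $\lambda'=\sqrt{\lambda^2+\tau^2}$, so that $\xi_+=(\lambda\xi+\tau\xi^\perp)/\lambda'$. Using $|t'|\le|\tau|\le\sigma Z$, we obtain
$$
t'':=\langle c,\xi_+^\perp\rangle=\langle x,\xi_+^\perp\rangle=\frac{\lambda t'-b\tau}{\lambda'}=t'+O(\sigma Z/R).
$$
We have $b_+=\langle x,\xi_+\rangle\ge1$, because the new halfspace contains $C_1$. Computing $\|x\|^2$ in both frames gives
$$
b_+^2-1=\sigma^2+t'^2-t''^2=\sigma^2\big(1+O(Z^2/R)\big).
$$
For $\Lambda$ large enough, this proves $b_+>1$ and the estimate for $\sigma_+$.

Next, $|\langle x,e\rangle|\le b+|tt'|/R\le2$, so (6.2) gives $\ell/2\le R_+-R\le2\ell$. Hence
$$
\zeta_+=\frac{R_+}R\cdot\frac{t''}{\sigma_+}=T(\zeta)+O(\chi Z).
$$

Finally, $\langle e,\xi_+\rangle=(\lambda'+b_+)/R$ is positive, so it equals $\sqrt{1-t''^2/R^2}\ge1-t''^2/R^2$. Since $\lambda_+=\lambda'+(R_+-R)\langle e,\xi_+\rangle$ and $\lambda'\ge\lambda$, we get $\psi_+\le\psi+2\ell t''^2/R^2=\psi+O(\chi/R)$. ∎

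**Theorem 6.2.** For every $\epsilon\in(0,1/2)$, there are a number $\ell$, a point $\bar x$ and initial halfspaces $H_i^0\supset C_i$ such that the iterates for the discs (6.1) satisfy
$$
\limsup_{n\to\infty}\frac{\|x^n\|}{n^{1/2-\epsilon}}=\infty,\qquad\text{and}\qquad\min\{h_n,\,d(x^n,C)\}\ge n^{-\epsilon}\ \text{ for all large }n.
$$

Arbitrary initial halfspaces containing the sets are allowed in [Pan18b]. We make no claim here about the cold start.

*Proof.* **Choice of an itinerary.** Fix $\iota\in(0,1/2)$ with $2\iota<\epsilon$ and $\frac{1-\iota}{2+3\iota}-\iota>\frac12-\epsilon$. Let $\vartheta_\pm=2^{1\pm\iota}$. Choose $L\ge1$ and $\eta\in(0,1/2)$ such that
$$
\frac12+\eta\le\frac1{\vartheta_-},\qquad\frac12-\frac1{2L^2}-\eta\ge\frac1{\vartheta_+}.\tag{6.3}
$$
Take $\ell=36\Lambda L^2/\iota$. Define the intervals
$$
I_j=\big[\vartheta_-^j/(3L),\ L\vartheta_+^j\big]\quad(j\ge0),\qquad I_{-j}=\{1/\zeta:\zeta\in I_j\}\quad(j\ge1).
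$$
For $k\ge k_0$, put $n_k=\lceil2^{(2+3\iota)k}\rceil$. Set $j_{n_k}=-k$, set $j_{n_k+l}=k-l$ for $1\le l\le k$, and set $j_n=0$ for all other $n$. We take $k_0$ so large that these blocks are disjoint, $j_1=0$ and $\vartheta_-^{k_0}\ge3$. We seek a run with $|\zeta_n|\in I_{j_n}$ for every $n$.

For an integer $N$, let
$$\bar\chi_n=\frac{18L^2\vartheta_+^{2|j_n|}}{N+n}.$$
The sum of $\bar\chi_n$ over all $n$ with $j_n\ne0$ is at most $18L^2\sum_{k\ge k_0}k2^{-\iota k}$. For $k_0$ and $N$ large, we therefore have
$$
\Lambda\bar\chi_n\le\eta\ \text{ for all }n,\qquad\Lambda\sum_n\frac{\bar\chi_n}{N+n}\le\frac15.\tag{6.4}
$$

Start with $R_1=\ell(N+1)$, $\sigma_1=1/2$ and $\langle e,\xi\rangle>0$, and leave $\zeta_1\in I_0$ as a parameter. Then $\psi_1\le L^2/(4R_1)+1/8\le1/5$ for large $N$.

Suppose a run follows the itinerary through round $n$. Induction with Lemma 6.1 and (6.4) gives, for all $m\le n$,
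$$R_m\ge\ell(N+m)/2,\qquad\chi_m\le\bar\chi_m,\qquad\psi_m\le2/5.$$
So the lemma applies in all these rounds, and $|\zeta_{n+1}-T(\zeta_n)|\le\eta Z_n$.

**Existence of the run.** We construct nested compact intervals $J_n$ of parameters with two properties: on $J_n$ the itinerary is followed through round $n$, and $|\zeta_n|$ maps $J_n$ onto $I_{j_n}$. Let $J_1=I_0$.

Given $J_n$, the function $\zeta_{n+1}$ is continuous on $J_n$, and $\zeta_n$ has constant sign there. Since $T$ is odd, we may assume that $\zeta_n>0$. By (6.3),
$$
\zeta_{n+1}\le\zeta_n/\vartheta_-,\qquad\text{and}\qquad\zeta_{n+1}\ge\zeta_n/\vartheta_+\ \text{ if }\zeta_n\ge L.
$$
Because $T(1/\zeta)=-T(\zeta)$, the same bounds hold with $(\zeta_n,\zeta_{n+1})$ replaced by $(1/\zeta_n,-\zeta_{n+1})$.

*Case 1: $j_n\ne0$.* Apply these bounds at the two endpoints of $I_{j_n}$. By continuity, the range of $|\zeta_{n+1}|$ contains $I_{|j_n|-1}=I_{j_{n+1}}$.

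*Case 2: $j_n=0$.* We have $\zeta_{n+1}>0$ when $\zeta_n=L$, and $\zeta_{n+1}\le-3L/\vartheta_+\le-L$ when $\zeta_n=1/(3L)$. So the range of $|\zeta_{n+1}|$ contains $[0,L]$, which contains $I_{j_{n+1}}$.

In both cases, $|\zeta_{n+1}|$ maps some compact subinterval $J_{n+1}\subset J_n$ onto $I_{j_{n+1}}$. Any parameter in $\bigcap_nJ_n$ gives the desired run.

**Growth.** Along this run, $\sigma_{n+1}\ge\sigma_n\exp(-2\Lambda\bar\chi_n/\ell)$, and $\sum_{m\le n}\bar\chi_m\le18L^2\log n+O(1)$. By the choice of $\ell$, $\sigma_n=\Omega(n^{-\iota})$.

The clearance of $H_1^n$ is $b_{n+1}-1\ge\sigma_{n+1}^2/3=\Omega(n^{-2\iota})$. The estimates (4.2), which need only $v_1\ne0$, now give the lower bounds on $h_n$ and $d(x^n,C)$.

At $n=n_k$ we have $|\zeta_n|\le3L\vartheta_-^{-k}$. Therefore
$$
\|x_1^n\|\ge\sigma_n|T(\zeta_n)|=\Omega\Big(n^{\frac{1-\iota}{2+3\iota}-\iota}\Big),
$$
and this exponent exceeds $1/2-\epsilon$. ∎
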